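# ESTIMATION OF A CHANGE POINT IN A DERIVATIVE FOR AN ARBITRARY RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function on $[0,1]$ has a jump in its $\nu$th derivative at an unknown point. This paper estimates that point with no condition on the design distribution. The jump size and the error variance obey known bounds, with the jump bounded away from zero. The smooth part lies in a known convex class of uniformly bounded variation whose members are uniformly bounded and have equicontinuous $\nu$th derivatives. A single estimator is shown to attain the two-point lower bound for normal errors at every design, sample size and location. It does so up to constant factors in the sample size and the error, and an arbitrarily small enlargement of the class. No logarithmic factor is lost. For Hölder classes and $\nu\ge1$, explicit optimal rates follow for designs that vanish, explode, are singular or have a gap at the change point. Under the smoothness and design conditions of Huh & Park (2004), the rate is $n^{-2/(2\nu+3)}$ for every $\nu\ge1$.

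*Key words:* degenerate design; kink; metric dimension; modulus of continuity; non-parametric regression; two-point bound.

## 1. Introduction

A curve that is smooth except at one point, where it or one of its derivatives jumps, is a natural model for a threshold effect. How well that point can be located depends on where the covariate falls. In observational data the covariate may be sparse or heaped near the threshold, discrete, or absent from an interval around it. As far as we know, the theory for jumps in derivatives does not cover such designs.

Müller (1992) and Loader (1996) located change points by comparing one-sided fits in a fixed design. Huh & Park (2004) treated a jump in the $\nu$th derivative, Lipschitz on either side, under a random design with a positive Lipschitz density and errors with more than two moments. Their Theorem 2 gives the rate $n^{-1/(2\nu+1)}$ for even $\nu$, and $(nh)^{-1/(2\nu)}$ for odd $\nu$, where the bandwidth satisfies $nh^{2\nu+3}\to0$. Following Neumann (1997), Goldenshluger, Tsybakov & Zeevi (2006) showed that the minimax rate in white noise is $n^{-2/(2\nu+3)}$ for $\nu\ge1$, and is faster for smoother curves. Goldenshluger *et al.* (2008a,b) extended this theory and studied adaptation. For fixed designs, Cheng & Raimondo (2008) gave rate-optimal kernel estimators, and Bengs & Holzmann (2019) obtained optimal rates over Hölder classes together with limit laws and confidence sets. Wishart & Kulik (2010) treated $\nu=1$ with dependent data and a smooth positive design density.

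We remove every assumption on the design, and need only a bounded conditional variance for the errors. The accuracy is described by a modulus, namely the furthest the change point can be moved while the regression function changes by less than $\lambda/\sqrt n$ in the $L_2$ norm of the design. Under Assumptions A1–A3 below, Theorem 1 bounds the error by this modulus, for a slightly enlarged class, outside an event of probability $Ce^{-c\lambda^2}$. The constants do not depend on $n$, the design or the location. Theorem 2 is the corresponding lower bound. Theorem 3 evaluates the modulus for Hölder classes and $\nu\ge1$, at a given point under a growth condition on the design, and over an interval for every design. The main new ingredient is Lemma 3: modulo the smooth class, the possible singular parts have a metric dimension that is bounded uniformly over all designs. We obtain no limit distribution, and the estimator needs the bounds in A1–A3; see Remark 4.

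Several ideas come from related work. The modulus is that of Donoho & Liu (1991), localized in the manner of Cai & Low (2015). The estimator uses the selection rule of Birgé (2006), the nearest-point test between convex sets (see Goldenshluger, Juditsky & Nemirovski, 2015), and the influence function of Catoni (2012). The closest general theory is that of Juditsky & Nemirovski (2020) for finite unions of convex sets. It loses a factor logarithmic in the number of sets, whereas our model has a continuum of them. Two-point bounds are not always attainable, even for a location parameter (Compton & Valiant, 2025). Gaïffas (2005) studied degenerate designs for estimating the value of a smooth curve, and Brunel (2018) remarked on their effect on a jump of a step function.

The model and the estimator are set out in Section 2, and the results in Section 3. Section 4 works through particular designs. All proofs are in Section 5.

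## 2. The model and the estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The law $\mu$ of $X$ is an arbitrary, unknown probability measure on $[0,1]$. Write $m(x)=\mathrm E(Y\mid X=x)$ and $v(x)=\operatorname{var}(Y\mid X=x)$.

Fix integers $0\le\nu\le p$, constants $0<a\le A$, and a closed interval $Q\subset[0,1]$. Let $\Theta$ be the set of $\theta=(t,b_\nu,\dots,b_p)$ with $t\in Q$, $|b_\nu|\ge a$ and $\max_j|b_j|\le A$. Put
$$
q_\theta(x)=\sum_{j=\nu}^p b_j\frac{(x-t)^j}{j!},\qquad k_\theta(x)=q_\theta(x)\,1\{x\ge t\}.
$$

**Assumption A1.** *We have $m=k_{\theta_0}+g_0$, where $\theta_0=(\tau,\Delta_\nu,\dots,\Delta_p)\in\Theta$ and $g_0$ belongs to a known class $\mathcal G$.*

**Assumption A2.** *The class $\mathcal G$ is a convex subset of $C^\nu[0,1]$. There are a constant $B$ and an integer $M\ge48A/a$ such that each $g\in\mathcal G$ satisfies $\|g\|_\infty+\mathrm{TV}(g)\le B$, where $\mathrm{TV}$ is total variation, and*
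$$
|g^{(\nu)}(x)-g^{(\nu)}(y)|\le a/32\quad\text{whenever } |x-y|\le1/M .
$$

**Assumption A3.** *$v(x)\le\sigma^2$ for all $x$.*

The main example is the Hölder ball $\mathcal H(s,L)$ with $s>\nu$, $s\ge1$ and $p=\lceil s\rceil-1$. It consists of the $g\in C^p[0,1]$ with $\max_{j\le p}\|g^{(j)}\|_\infty\le L$ and $|g^{(p)}(x)-g^{(p)}(y)|\le L|x-y|^{s-p}$. The model of Huh & Park, with the derivatives of order below $\nu$ continuous, is the case $s=\nu+1$. Assumption A2 also admits bounded convex classes of analytic functions or of polynomials, provided that the stated bounds hold.

For a finite measure $\Lambda$ on $[0,1]$, let $\langle\cdot,\cdot\rangle_\Lambda$ and $\|\cdot\|_\Lambda$ be the inner product and norm of $L_2(\Lambda)$. Let $\mathcal D=\mathcal G-\mathcal G$, which is convex and symmetric. For $\gamma>0$ define
$$
d_\gamma(\theta,\theta';\Lambda)=\inf_{g\in\gamma\mathcal D}\|k_\theta-k_{\theta'}-g\|_\Lambda .
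$$
Thus $d_1$ is the distance between the sets $k_\theta+\mathcal G$ and $k_{\theta'}+\mathcal G$. The quantity $d_\gamma$ is symmetric in $(\theta,\theta')$ and non-increasing in $\gamma$, and
$$
d_{\gamma+\gamma'}(\theta,\theta'';\Lambda)\le d_\gamma(\theta,\theta';\Lambda)+d_{\gamma'}(\theta',\theta'';\Lambda).\tag{1}
$$
Let $\Lambda_n$ be the sum of the unit masses at $X_1,\dots,X_n$, and write $\hat d_\gamma=d_\gamma(\cdot,\cdot;\Lambda_n)$.

Fix $\epsilon\in(0,1]$, and set $\delta=\epsilon/5$ and $V=\sigma^2+(3A+B)^2$. The estimator is built in three steps.

*Step 1.* List the points of $\Theta$ whose coordinates are rational or end points of their ranges. Go through the list, and keep a point if its $\hat d_\delta$-distance from every point kept earlier exceeds 1. The resulting set $\mathcal N$ is finite by Lemma 3. Each $k_\theta$ is a bounded pointwise limit of functions from the list, so every $\theta\in\Theta$ is within $\hat d_\delta$-distance 1 of a point of $\mathcal N$.

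*Step 2.* For $\theta,\theta'\in\mathcal N$, let $\psi$ be the element of least norm in the closure of $k_\theta-k_{\theta'}-(1+2\delta)\mathcal D$ in $L_2(\Lambda_n)$. Let $S^+$ and $S^-$ be the supremum and infimum of $\langle\psi,g\rangle_{\Lambda_n}$ over $g\in\mathcal G$. With $\varphi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$, put
$$
z=\tfrac12\big(\langle\psi,k_\theta+k_{\theta'}\rangle_{\Lambda_n}+S^++S^-\big),\qquad
T(\theta,\theta')=\sum_{i=1}^n\varphi\Big(\frac{\psi(X_i)Y_i}{2V}\Big)-\frac z{2V}.
$$
Exchanging $\theta$ and $\theta'$ changes the signs of $\psi$ and $z$, so $T(\theta',\theta)=-T(\theta,\theta')$.

*Step 3.* Let $\hat\theta=(\hat\tau,\hat\Delta_\nu,\dots,\hat\Delta_p)$ be the first point of $\mathcal N$ that minimizes
$$
\Gamma(\theta)=\max\big\{\hat d_{1+2\delta}(\theta,\theta'):\ \theta'\in\mathcal N,\ T(\theta,\theta')\le0\big\}.
$$

The construction does not involve $\mu$ or a confidence level. It is measurable, because $\mathcal G$ can be replaced throughout by a countable subset that is dense in the uniform norm.

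## 3. Finite sample and asymptotic properties

For $\lambda>0$, define the modulus at $\theta_0$ by
$$
\rho_\gamma(\lambda)=\sup\big\{|t-\tau|:\ \theta\in\Theta,\ d_\gamma(\theta,\theta_0;n\mu)<\lambda\big\}.
$$
It depends on $n$ and $\lambda$ only through $\lambda^2/n$.

**Theorem 1.** *Let Assumptions A1–A3 hold. There are constants $c>0$, depending only on $(A,B,\sigma)$, and $C$, depending only on $(p,a,A,B,M,\sigma,\epsilon)$, such that the following hold for every $\mu$, every $n$ and every $\lambda>0$.*

(i) *Almost surely, $\Pr\big(\hat d_{1+\epsilon}(\hat\theta,\theta_0)\ge\lambda\mid X_1,\dots,X_n\big)\le Ce^{-c\lambda^2}$.*

(ii) *$\Pr\big(d_{1+\epsilon}(\hat\theta,\theta_0;n\mu)\ge\lambda\big)\le Ce^{-c\lambda^2}$. In particular,*
$$
\Pr\big(|\hat\tau-\tau|>\rho_{1+\epsilon}(\lambda)\big)\le Ce^{-c\lambda^2}.
$$

The lower bound applies even to estimators that know $\mu$. Let $\Phi$ be the standard normal distribution function.

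**Theorem 2.** *Let the errors $Y-m(X)$ be $\mathrm N(0,\sigma^2)$ and independent of $X$. Fix $\mu$, $n$, $\theta_0\in\Theta$, $\lambda>0$ and $0<r<\rho_1(\lambda)$. There are $m_0\in k_{\theta_0}+\mathcal G$ and $m_1\in\bigcup_{\theta\in\Theta}(k_\theta+\mathcal G)$, with change points $\tau_0=\tau$ and $\tau_1$, such that every estimator $\tilde\tau$ satisfies*
$$
\max_{j=0,1}\ {\Pr}_{m_j}\big(|\tilde\tau-\tau_j|>r/2\big)\ge\Phi\big(-\lambda/(2\sigma)\big).
$$

**Remark 1.** For an error probability $\alpha\le1/4$, both theorems call for $\lambda$ of order $\sqrt{\log(1/\alpha)}$. The two radii therefore differ only by a constant factor in $n$, the factor 2, and the replacement of $\mathcal G$ by $(1+\epsilon)\mathcal G$. Thus $\hat\tau$ competes, at each $\theta_0$, with a procedure that has only to separate $\theta_0$ from its hardest alternative. Taking suprema over $\theta_0$ bounds the minimax $(1-\alpha)$-quantile of the error from both sides, for every design.

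**Remark 2.** Enlarging $\mathcal G$ by the factor $1+\epsilon$ amounts to dividing the jumps and $\lambda$ by $1+\epsilon$. It does not affect the orders in Theorem 3. We do not know whether Theorem 1 holds with $\epsilon=0$.

A first consequence holds for every class that satisfies A2. For an interval $I\subset[0,1]$, let $\omega(I;\Lambda)$ be the distance in $L_2(\Lambda|_I)$ from $x^\nu/\nu!$ to the polynomials of degree less than $\nu$. For $\nu=0$ this means $\omega(I;\Lambda)^2=\Lambda(I)$.

**Corollary 1.** *Let Assumptions A1–A3 hold, let $0<h\le1/M$, and let $[\tau-h,\tau+h]\subset[0,1]$. Let $\omega_h$ be the smaller of $\omega((\tau-h,\tau);\mu)$ and $\omega([\tau,\tau+h);\mu)$. Then*
$$
\Pr(|\hat\tau-\tau|\ge h)\le C\exp(-c\,a^2n\,\omega_h^2/16).
$$

Hence $\hat\tau$ is strongly consistent whenever the support of $\mu$ accumulates at $\tau$ from both sides. If $\mu$ has a density bounded away from zero near $\tau$, then $\omega_h^2$ is at least of order $h^{2\nu+1}$. This already gives the rate $n^{-1/(2\nu+1)}$, which is $n^{-1}$ for $\nu=0$, with no Lipschitz condition.

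We now evaluate the modulus for Hölder classes. Put $\mu_+(h)=\mu((\tau,\tau+h))$ and $\mu_-(h)=\mu((\tau-h,\tau))$. For an interval $J$, with $|I|$ denoting length, define
$$
h_n(\lambda)=\sup\big\{h>0:\ nh^{2s}\min(\mu_+(h),\mu_-(h))\le\lambda^2\big\},
$$
$$
H_n(J,\lambda)=\sup\big\{|I|:\ I\subset J\text{ an open interval},\ n|I|^{2s}\mu(I)\le\lambda^2\big\}.
$$

**Theorem 3.** *Let $\nu\ge1$, $s>\nu$, $p=\lceil s\rceil-1$ and $\mathcal G=\mathcal H(s,L)$. Put $\kappa=s-\nu+1$, and let $1\le\gamma\le2$.*

(i) *Suppose that $\tau$ is interior to $Q$ and that, for some $r\in(0,1)$ and $h_1>0$,*
$$
\mu_\pm(rh)\le\tfrac12\mu_\pm(h)\qquad(0<h\le h_1).\tag{2}
$$
*Then, whenever $h_n(\lambda)\le h_0$,*
$$
c\,h_n(\lambda)^\kappa\le\rho_\gamma(\lambda)\le C\,h_n(\lambda)^\kappa .
$$
*Here $c$ and $C$ are positive and depend only on $(s,L,a,A,r)$. The constant $h_0>0$ depends also on $h_1$ and on the distance from $\tau$ to the ends of $Q$.*

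(ii) *Let $J\subset J'\subset Q$ be non-degenerate closed intervals, with $J$ in the interior of $J'$. For every $\mu$, whenever $H_n(J',\lambda)\le h_0$,*
$$
c\,H_n(J,\lambda)^\kappa\le\sup_{\theta_0:\,\tau\in J}\rho_\gamma(\lambda)\le C\,H_n(J',\lambda)^\kappa .
$$
*Here $c$ and $C$ are positive and depend only on $(s,L,a,A)$. The constant $h_0>0$ depends also on $J$ and $J'$.*

The same estimator also recovers the jump size.

**Corollary 2.** *Let Assumptions A1 and A3 hold in the setting of Theorem 3. Put $h=h_n(\lambda)$ in case (i). In case (ii), let $\tau\in J$ and put $h=H_n(J',\lambda)$. If $h\le h_0$, then with probability at least $1-Ce^{-c\lambda^2}$,*
$$
|\hat\tau-\tau|\le Ch^{s-\nu+1},\qquad|\hat\Delta_\nu-\Delta_\nu|\le Ch^{s-\nu}.
$$
*In particular, let $s=\nu+1$, let $\tau$ be interior to $Q$, and let $\mu$ have a density bounded away from zero near $\tau$. Then*
$$
\hat\tau-\tau=O_p(n^{-2/(2\nu+3)}),\qquad\hat\Delta_\nu-\Delta_\nu=O_p(n^{-1/(2\nu+3)}).
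$$

**Remark 3.** The last location rate improves on Theorem 2 of Huh & Park for every $\nu\ge1$. For even $\nu$ this is immediate. For odd $\nu$, their bandwidth condition makes $(nh)^{-1/(2\nu)}$ of larger order than $n^{-(\nu+1)/(\nu(2\nu+3))}$. The exponent $2/(2\nu+3)$ itself is known from regular designs, as described in Section 1. What is new is that one estimator is optimal for all designs.

**Remark 4.** In the last case of Corollary 2, knowledge of the bounds can be dropped at the cost of any prescribed factor $\ell_n\to\infty$. Let $\hat\tau^{(j)}$ be the estimator for $Q=[0,1]$, $a=1/j$ and $A=L=\sigma=j$. Its rate holds uniformly over that model when $\tau\in[1/j,1-1/j]$ and the design density is at least $1/j$. These models increase with $j$. So if $j_n\to\infty$ slowly enough, then $\hat\tau^{(j_n)}-\tau=o_p(\ell_nn^{-2/(2\nu+3)})$ at every distribution in their union.

## 4. Examples

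Take the setting of Theorem 3(i), and fix $\lambda$. Table 1 gives the order of the modulus. By Theorems 1 and 2, this order is attained by $\hat\tau$ and cannot be improved.

**Table 1.** *Optimal location rates, where $\kappa=s-\nu+1$.*

| Design near $\tau$ | Rate | Rate for $\nu=1$, $s=2$ |
|---|---|---|
| Density bounded away from $0$ and $\infty$ | $n^{-\kappa/(2s+1)}$ | $n^{-2/5}$ |
| Density of order $\lvert x-\tau\rvert^{\beta_\pm}$ on the two sides, $\beta_\pm>-1$, $\beta=\max\beta_\pm$ | $n^{-\kappa/(2s+1+\beta)}$ | $n^{-2/(5+\beta)}$ |
| Atoms at $\tau\pm2^{-j}$ with masses of order $2^{-j\beta}$, $\beta>0$ | $n^{-\kappa/(2s+\beta)}$ | $n^{-2/(4+\beta)}$ |
| Cantor distribution, $\tau=1/4$, $\beta=\log2/\log3$ | $n^{-\kappa/(2s+\beta)}$ | $n^{-2/(4+\beta)}$ |
| Density proportional to $\exp(-\lvert x-\tau\rvert^{-\beta})$, $\beta>0$ | $(\log n)^{-\kappa/\beta}$ | $(\log n)^{-2/\beta}$ |
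| As in the first row, but with a gap $(\tau-\ell,\tau+\ell)$, $\ell$ small | $\max(\ell,n^{-1/(2s+1)})^\kappa$ | $\max(\ell^2,n^{-2/5})$ |

In the first four rows, $\mu_\pm(h)\asymp h^{\alpha_\pm}$ for some $\alpha_\pm>0$. Then (2) holds for small $r$, and $h_n\asymp n^{-1/(2s+\max\alpha_\pm)}$. For the Cantor distribution, the map $x\mapsto(x+2)/9$ fixes $1/4$ and divides measure by 4. Hence $\mu_\pm(h/9)=\mu_\pm(h)/4$ for $h\le1/4$.

In the fifth row the density increases with $|x-\tau|$, so (2) holds with $r=1/2$. Also $\log\mu_\pm(h)\sim-h^{-\beta}$, which gives $h_n\asymp(\log n)^{-1/\beta}$.

In the last row $\mu_\pm(h)\asymp(h-\ell)_+$. So (2) holds with an $r$ that does not depend on $\ell$, and $h_n\asymp\max(\ell,n^{-1/(2s+1)})$.

The second row shows that the sparser side of $\tau$ sets the rate. For estimating the value of a smooth curve it is the denser side that does so (Gaïffas, 2005, Section 5.1). The last row shows that a kink inside a gap can be located much more precisely than the width of the gap.

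## 5. Proofs

For $|x-t|\le1$ and $j\ge0$, the definition of $q_\theta$ gives
$$
|q_\theta^{(j)}(x)|\le3A\,|x-t|^{\max(\nu-j,0)}.\tag{3}
$$
We write $k_\theta^{(\nu)}=q_\theta^{(\nu)}1\{x\ge t\}$.

In Lemmas 1–3, $\Lambda$ is an arbitrary finite measure on $[0,1]$ and is omitted from the notation. Let $|u|_I$ be the distance in $L_2(\Lambda|_I)$ from $u$ to the polynomials of degree less than $\nu$, so that $\omega(I)=|x^\nu/\nu!|_I$.

**Lemma 1.** *Let $I\subset[0,1]$ be an interval.*

(i) *If $u$ is bounded and $\nu$ times continuously differentiable on $I$, and $|u^{(\nu)}|\ge b$ there, then $|u|_I\ge b\,\omega(I)$.*

(ii) *There is a probability measure $\Pi$ on $[0,1]$ such that $|u|_I\le\omega(I)\|u^{(\nu)}\|_\Pi$ for every linear combination $u$ of the functions $k_\theta$.*

**Proof.** If $\Lambda|_I$ is carried by at most $\nu$ points, then $|u|_I=0$ for all $u$ and there is nothing to prove. Assume otherwise. For $\nu=0$, part (i) is clear and part (ii) holds with $\Pi=\Lambda|_I/\Lambda(I)$. So let $\nu\ge1$.

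Let $u$ be bounded and continuous on $I$, and let $P$ be its projection on the polynomials of degree less than $\nu$. We claim that $u-P$ has at least $\nu$ zeros in $I$. Suppose not, and let $P_1$ be the monic polynomial with a simple zero at each sign change of $u-P$. Its degree is less than $\nu$, so $(u-P)P_1$ has integral zero over $I$. This product has constant sign and vanishes only at the zeros of $u-P$. Hence $\Lambda|_I$ is carried by fewer than $\nu$ points, a contradiction.

For (i), let $z_1,\dots,z_\nu$ be distinct zeros of $u-P$. The remainder formula for interpolation gives $|u(x)-P(x)|\ge b\prod_j|x-z_j|/\nu!$ on $I$. The product is the absolute value of a monic polynomial of degree $\nu$, so $|u|_I\ge b\,\omega(I)$.

For (ii), apply the claim to $x^\nu/\nu!$. Its residual is $\pi(x)=\prod_j(x-z_j)/\nu!$, with distinct $z_j\in I$, and $\int_I\pi^2\,d\Lambda=\omega(I)^2$. Now let $u$ be as in (ii), and let $P$ be the polynomial of degree less than $\nu$ that interpolates $u$ at these $z_j$. Since $u^{(\nu-1)}$ is absolutely continuous, the B-spline representation of divided differences (see de Boor, 2005) gives
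$$
u(x)-P(x)=\pi(x)\int u^{(\nu)}(y)\,\beta_x(y)\,dy\qquad(x\in I\setminus\{z_1,\dots,z_\nu\}).
$$
Here $\beta_x$ is the B-spline with knots $z_1,\dots,z_\nu,x$, normalized to be a probability density. At the $z_j$, both $u-P$ and $\pi$ vanish. Square, apply Jensen's inequality, and integrate over $I$. This gives (ii) with
$$
\Pi(dy)=\omega(I)^{-2}\Big(\int_I\pi(x)^2\beta_x(y)\,\Lambda(dx)\Big)\,dy .\qquad\square
$$

**Lemma 2.** *Let A2 hold and let $\theta,\theta'\in\Theta$. Let $J\subset[0,1]$ be an interval that contains the location $t$ of $\theta$ and lies within distance $1/M$ of $t$. Suppose that $k_{\theta'}$ equals $0$ throughout $J$, or equals $q_{\theta'}$ throughout $J$. Then*
$$
d_2(\theta,\theta')\ge\frac a4\min\big\{\omega(J\cap[0,t)),\ \omega(J\cap[t,1])\big\}.
$$

**Proof.** Let $g\in2\mathcal D$, and put $f=k_{\theta'}+g$ on $J$. By (3) and A2, for $x\in J$,
$$
|f^{(\nu)}(x)-f^{(\nu)}(t)|\le\frac{3A}M+\frac a8\le\frac{3a}{16},\qquad|q_\theta^{(\nu)}(x)-b_\nu|\le\frac a{16}.
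$$
At least one of $|f^{(\nu)}(t)|$ and $|b_\nu-f^{(\nu)}(t)|$ is $a/2$ or more. The function $k_\theta-f$ equals $-f$ on $J\cap[0,t)$ and $q_\theta-f$ on $J\cap[t,1]$. On one of these two intervals, its $\nu$th derivative is therefore at least $a/4$ in absolute value. Apply Lemma 1(i) and take the infimum over $g$. $\square$

**Lemma 3.** *Let A2 hold, and let $\theta_0\in\Theta$, $R\ge1$ and $0<\delta\le1$. Suppose that $S\subset\{\theta\in\Theta:d_2(\theta,\theta_0)\le R\}$, and that $d_\delta(\theta,\theta')>1$ for all distinct $\theta,\theta'\in S$. Then $S$ has at most*
$$
N(R)=2(M+1)\Big(\frac{240AR}{a\delta}\Big)^{2p+4}
$$
*elements, whatever the measure $\Lambda$.*

**Proof.** It suffices to treat finite $S$. We use the standard volume bound: a ball of radius $r$ in a $D$-dimensional seminormed space contains at most $(1+2r/r')^D$ points at mutual distance at least $r'$.

*Reduction to an interval with small $\omega$.* Partition $[0,1]$ into $M$ intervals of length $1/M$, and intersect these with $[0,\tau)$ and $[\tau,1]$. This yields at most $M+1$ blocks, on each of which $k_{\theta_0}$ is $0$ or $q_{\theta_0}$. By Lemma 2, if $\theta\in S$ has its location $t$ in the block $J$, then
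$$
\omega(J\cap[0,t))\le4R/a\qquad\text{or}\qquad\omega(J\cap[t,1])\le4R/a .
$$
Split $S$ into at most $2(M+1)$ groups, according to the block and to which inequality holds. Fix a non-empty group.

In a group of the first kind, let $t^*$ be the largest location, and put $I=J\cap[0,t^*)$ and $I^+=[t^*,1]$. In a group of the second kind, let $t_*$ be the smallest location, put $I=J\cap[t_*,1]$, and let $I^+$ be the part of $[0,1]$ to the right of $J$. In both cases $\omega(I)\le4R/a$, and every $\theta$ in the group satisfies $k_\theta=q_\theta1_{I^+}$ outside $I$.

Let $\mathcal E\subset L_2(\Lambda)$ be spanned by the functions $P1_I$ with $\deg P<\nu$ and $q1_{I^+}$ with $\deg q\le p$. Its dimension is at most $\nu+p+1$. We can write
$$
k_\theta=u_\theta+w_\theta,\qquad u_\theta\in\mathcal E,
$$
where $w_\theta$ vanishes outside $I$ and equals on $I$ the residual of $k_\theta$ after projection on the polynomials of degree less than $\nu$.

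*The residuals.* By Lemma 1(ii) and (3), $\|w_\theta\|\le12AR/a$. For $\theta,\theta'$ in the group, with locations $t,t'$, the same results give
$$
\|w_\theta-w_{\theta'}\|\le\frac{4R}a\Big(\|q_\theta^{(\nu)}-q_{\theta'}^{(\nu)}\|_\infty+3A\,\big|\Pi([t,1])-\Pi([t',1])\big|^{1/2}\Big).\tag{4}
$$
Put $\eta=a\delta/(48AR)$. The polynomials $q_\theta^{(\nu)}$ lie in a ball of radius $3A$ in a space of dimension $p-\nu+1$. By the volume bound, they can be split into at most $(5/\eta)^{p-\nu+1}$ sets of diameter at most $3A\eta$. The numbers $\Pi([t,1])$ can be split into at most $2/\eta^2$ sets of diameter at most $\eta^2$. The group thus splits into at most $(5/\eta)^{p-\nu+3}$ cells, and (4) gives $\|w_\theta-w_{\theta'}\|\le\delta/2$ within each cell.

*The finite-dimensional parts.* Let $\mathcal U$ be the closed unit ball of $L_2(\Lambda)$, and define
$$
\|u\|_*=\inf\{r>0:\ u\in r(\mathcal D+\mathcal U)\}.
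$$
This is a seminorm, and $\|u\|_*\le\|u\|$. For $\theta\in S$ we have $k_\theta-k_{\theta_0}\in2\mathcal D+2R\,\mathcal U$, so $\|k_\theta-k_{\theta_0}\|_*\le2R$. Hence, within the group,
$$
\|u_\theta-u_{\theta'}\|_*\le4R+24AR/a\le28AR/a .
$$
Distinct $\theta,\theta'\in S$ satisfy $\|k_\theta-k_{\theta'}\|_*\ge\delta$, since otherwise $d_\delta(\theta,\theta')\le\delta\le1$. If they lie in one cell, it follows that $\|u_\theta-u_{\theta'}\|_*\ge\delta/2$. By the volume bound in $\mathcal E$, a cell has at most
$$
\big(1+112AR/(a\delta)\big)^{\nu+p+1}\le(5/\eta)^{\nu+p+1}
$$
elements. So a group has at most $(5/\eta)^{2p+4}$ elements. $\square$

For every $c_1>0$, Lemma 3 implies that
$$
\sum_{j\ge\lfloor x\rfloor}N(j+1)\,e^{-c_1j^2}\le Ce^{-c_1x^2/4}\qquad(x\ge4),\tag{5}
$$
where $C$ depends only on $(c_1,p,a,A,M,\delta)$.

The next lemma supplies Theorem 3. The construction in its second part is of the kind used for regular designs by Neumann (1997) and Goldenshluger *et al.* (2006).

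**Lemma 4.** *Take $\nu,s,p,\mathcal G$ and $\kappa$ as in Theorem 3, and let $0<r<1$. There are positive constants $h_0,c,C$, depending only on $(s,L,a,A,r)$, such that the following hold whenever $0<h\le h_0$ and $[\tau-h,\tau+h]\subset Q$.*

(i) *Suppose that each of $(\tau-h,\tau)$ and $(\tau,\tau+h)$ contains $2p+2$ intervals $I$, at mutual distance at least $rh$, with $nh^{2s}\mu(I)\ge r\lambda^2$. Then $d_2(\theta,\theta_0;n\mu)<\lambda$ implies $|t-\tau|\le Ch^\kappa$ and $|b_\nu-\Delta_\nu|\le Ch^{s-\nu}$.*

(ii) *If $nh^{2s}\min(\mu_+(h),\mu_-(h))\le\lambda^2$, then $\rho_1(\lambda)\ge ch^\kappa$.*

**Proof.** (i) Choose $g\in2\mathcal D=\mathcal H(s,4L)$ with $\|k_\theta-k_{\theta_0}-g\|_{n\mu}<\lambda$. Each of the $4p+4$ intervals contains a point at which $|k_\theta-k_{\theta_0}-g|\le r^{-1/2}h^s$. Let $P$ be the Taylor polynomial of $g$ of degree $p$ at $\tau$. Then
$$
|k_\theta-k_{\theta_0}-P|\le Ch^s\quad\text{at these }4p+4\text{ points.}\tag{6}
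$$
On each side of $\tau$, call the $p+1$ nearest points inner and the other $p+1$ outer.

Call a polynomial of degree at most $p$ small if its $j$th derivative is bounded by $Ch^{s-j}$ on $[\tau-h,\tau+h]$ for every $j\le p$. By Lagrange interpolation, such a polynomial is small if it is bounded by a constant times $h^s$ at $p+1$ of the points on one side of $\tau$.

Suppose that $t$ does not lie strictly between the left and the right outer points. Then $k_\theta$ agrees at all inner points with one polynomial $\tilde q$, which is $0$ or $q_\theta$. By (6), both $\tilde q-P$ and $\tilde q-q_{\theta_0}-P$ are small. So $q_{\theta_0}$ is small and $|\Delta_\nu|\le Ch^{s-\nu}$. This contradicts $|\Delta_\nu|\ge a$ if $h_0$ is small enough.

Hence $t$ lies strictly between the left and the right outer points. Applying (6) at those points shows that $P$ and $q_\theta-q_{\theta_0}-P$ are small. Therefore
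$$
|q_\theta^{(j)}(t)-q_{\theta_0}^{(j)}(t)|\le Ch^{s-j}\qquad(j=\nu-1,\ \nu).
$$
Now $q_\theta^{(\nu-1)}(t)=q_{\theta_0}^{(\nu-1)}(\tau)=0$, and $|q_{\theta_0}^{(\nu)}|\ge a-3Ah\ge a/2$ between $\tau$ and $t$. So the case $j=\nu-1$ gives $|t-\tau|\le Ch^\kappa$. The case $j=\nu$ then gives $|b_\nu-\Delta_\nu|\le Ch^{s-\nu}+3A|t-\tau|\le Ch^{s-\nu}$.

(ii) Let $I=(y,y+h)$ be whichever of $(\tau-h,\tau)$ and $(\tau,\tau+h)$ satisfies $nh^{2s}\mu(I)\le\lambda^2$. For a small $c_0\in(0,1)$, let $\theta$ have the same jumps as $\theta_0$ and the location $t=\tau\pm c_0h^\kappa\in I$.

Put $q=q_\theta-q_{\theta_0}$, a polynomial of degree less than $p$. By (3) and the mean value theorem, for every $j\ge0$,
$$
|q^{(j)}|\le3Ac_0\ \text{ on }[0,1],\qquad|q^{(j)}|\le3Ac_0h^{s-j}\ \text{ on }I .
$$
In the same way, $|k_\theta-k_{\theta_0}|\le3Ac_0h^s$ on $I$.

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put $g(x)=q(x)\chi((x-y)/h)$. Then $|g^{(j)}|\le Cc_0h^{s-j}$ on $I$ for $j\le p+1$, and $g^{(p)}=0$ outside $I$. Thus $g^{(p)}$ is bounded by $Cc_0h^{s-p}$ and has Lipschitz constant at most $Cc_0h^{s-p-1}$. It follows that $g\in\mathcal H(s,Cc_0)$, which is contained in $\mathcal D$ for small $c_0$.

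The function $k_\theta-k_{\theta_0}-g$ vanishes outside $I$ and is bounded by $Cc_0h^s$ on $I$. Hence $d_1(\theta,\theta_0;n\mu)\le Cc_0\lambda<\lambda$ for small $c_0$, and so $\rho_1(\lambda)\ge c_0h^\kappa$. $\square$

**Proof of Theorem 1.** Small values of $\lambda$ are covered by increasing $C$.

(i) Condition on the design, and take inner products in $L_2(\Lambda_n)$. Let $\bar\theta$ be the first point of $\mathcal N$ with $\hat d_\delta(\bar\theta,\theta_0)\le1$. Fix $\theta'\in\mathcal N$, and let $\psi,S^\pm,z$ be as in Step 2 for the pair $(\bar\theta,\theta')$. Put $d=\|\psi\|=\hat d_{1+2\delta}(\bar\theta,\theta')$.

An element of least norm in a closed convex set has inner product at least its squared norm with every member of the set. Since $\sup_{g\in\mathcal D}\langle\psi,g\rangle=S^+-S^-$, this gives
$$
\langle\psi,k_{\bar\theta}-k_{\theta'}\rangle\ge d^2+(1+2\delta)(S^+-S^-).
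$$
From $\hat d_\delta(\bar\theta,\theta_0)\le1$ and $g_0\in\mathcal G$ we also get
$$
\langle\psi,m\rangle\ge\langle\psi,k_{\bar\theta}\rangle-\delta(S^+-S^-)-d+S^- .
$$
Together these yield $\langle\psi,m\rangle-z\ge d^2/2-d$.

The function $\varphi$ is odd and satisfies $e^{\varphi(y)}\le1+y+y^2/2$ for all real $y$. Moreover $\mathrm E(Y_i^2\mid X_i)\le V$. By conditional independence,
$$
\mathrm E\,e^{-T(\bar\theta,\theta')}\le\exp\Big(-\frac{\langle\psi,m\rangle-z}{2V}+\frac{d^2}{8V}\Big)\le\exp\Big(-\frac{d^2}{8V}+\frac d{2V}\Big).
$$
For $d\ge8$, the event $T(\bar\theta,\theta')\le0$ therefore has probability at most $e^{-d^2/(16V)}$.

Because $\hat d_2\le\hat d_{1+2\delta}$, Lemma 3 centred at $\bar\theta$ shows that at most $N(j+1)$ points $\theta'\in\mathcal N$ have $j\le d<j+1$. A union bound and (5) give $\Pr(\Gamma(\bar\theta)\ge x)\le Ce^{-x^2/(64V)}$ for $x\ge8$.

One of $T(\hat\theta,\bar\theta)$ and $T(\bar\theta,\hat\theta)$ is non-positive. Hence
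$$
\hat d_{1+2\delta}(\hat\theta,\bar\theta)\le\max\big(\Gamma(\hat\theta),\Gamma(\bar\theta)\big)=\Gamma(\bar\theta).
$$
By (1), $\hat d_{1+3\delta}(\hat\theta,\theta_0)\le\Gamma(\bar\theta)+1$. Thus, for all $x>0$,
$$
\Pr\big(\hat d_{1+3\delta}(\hat\theta,\theta_0)\ge x\mid X_1,\dots,X_n\big)\le Ce^{-cx^2}.\tag{7}
$$
This implies (i), since $3\delta\le\epsilon$.

(ii) Write $d_\gamma$ for $d_\gamma(\cdot,\cdot;n\mu)$. Let $\mathcal N'$ be the non-random net produced by Step 1 with $n\mu$ in place of $\Lambda_n$. Fix $\theta'\in\mathcal N'$. Let $\psi$ now be the element of least norm in the closure of $k_{\theta'}-k_{\theta_0}-(1+4\delta)\mathcal D$ in $L_2(n\mu)$, and put
$$
d=d(\theta')=\|\psi\|_{n\mu}=d_{1+4\delta}(\theta',\theta_0).
$$

Every function $u=k_\theta-k_{\theta_0}-g$ with $\theta\in\Theta$ and $g\in2\mathcal D$ is right-continuous. By (3) and A2, it satisfies $\|u\|_\infty+\mathrm{TV}(u)\le W$, where $W=14A+4B$. In particular, we may take $|\psi|\le W$. Let
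$$
Z=\sup_I\Big|\int_I\psi\,d(\Lambda_n-n\mu)\Big|,
$$
where $I$ ranges over the intervals $[0,x)$ and $[0,x]$. Writing $u(y)=u(1)-\int1\{y<x\}\,du(x)$ gives
$$
\big|\langle\psi,u\rangle_{\Lambda_n}-\langle\psi,u\rangle_{n\mu}\big|\le WZ\qquad\text{for all such }u.\tag{8}
$$

Since $e^x\le1+2x$ on $[0,1]$,
$$
\mathrm E\exp\big(y\|\psi\|_{\Lambda_n}^2\big)\le e^{2yd^2}\qquad(0\le y\le W^{-2}).\tag{9}
$$
To bound $Z$ we use symmetrization and Lévy's inequality (see van der Vaart & Wellner, 1996). Let $\xi_i$ be independent random signs. Given the design, each sum $\sum_i\xi_i\psi(X_i)1_I(X_i)$ is a partial sum of independent symmetric terms, taken in the order of the $X_i$. Hence, for $\zeta>0$,
$$
\mathrm E\,e^{\zeta Z}\le\mathrm E\exp\Big(2\zeta\sup_I\Big|\sum_i\xi_i\psi(X_i)1_I(X_i)\Big|\Big)\le2\,\mathrm E\exp\Big(2\zeta\Big|\sum_i\xi_i\psi(X_i)\Big|\Big)\le4\,\mathrm E\exp\big(2\zeta^2\|\psi\|_{\Lambda_n}^2\big).
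$$
Take $\zeta=1/(32W)$, and use (9) with $y=2\zeta^2$ and with $y=W^{-2}$. By Markov's inequality, the event
$$
F(\theta')=\{Z>d^2/(4W)\}\cup\{\|\psi\|_{\Lambda_n}>2d\}
$$
has probability at most $5\exp(-d^2/(256W^2))$.

Suppose that $d\ge4$ and that $F(\theta')$ does not occur. Let $\theta\in\Theta$ satisfy $d_\delta(\theta,\theta')\le1$, let $g\in(1+3\delta)\mathcal D$, and put $u=k_\theta-k_{\theta_0}-g$. For any $g'\in\delta\mathcal D$,
$$
u=\big(k_{\theta'}-k_{\theta_0}-(g-g')\big)+\big(k_\theta-k_{\theta'}-g'\big).
$$
Apply the least-norm property to the first term and the Cauchy–Schwarz inequality to the second, and optimize over $g'$. This gives $\langle\psi,u\rangle_{n\mu}\ge d^2-d\ge3d^2/4$. By (8), $\langle\psi,u\rangle_{\Lambda_n}\ge d^2/2$, and so $\|u\|_{\Lambda_n}\ge d/4$. As $g$ was arbitrary,
$$
\hat d_{1+3\delta}(\theta,\theta_0)\ge d(\theta')/4.\tag{10}
$$

Finally, suppose that $d_{1+\epsilon}(\hat\theta,\theta_0)\ge\lambda\ge5$. Choose $\theta'\in\mathcal N'$ with $d_\delta(\hat\theta,\theta')\le1$. Since $\epsilon=5\delta$, (1) gives $d(\theta')\ge\lambda-1$. By (10), at least one of the following holds:

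- $F(\theta')$ occurs for some $\theta'\in\mathcal N'$ with $d(\theta')\ge\lambda-1$;
- $\hat d_{1+3\delta}(\hat\theta,\theta_0)\ge(\lambda-1)/4$.

The first event has probability at most $Ce^{-c\lambda^2}$ by Lemma 3 with $\Lambda=n\mu$, and (5). So does the second, by (7). The statement about $\hat\tau$ follows from the definition of $\rho_{1+\epsilon}$. $\square$

**Proof of Theorem 2.** This is Le Cam's two-point argument. Choose $\theta_1\in\Theta$ with $|\tau_1-\tau|>r$ and $d_1(\theta_1,\theta_0;n\mu)<\lambda$. There are $m_j\in k_{\theta_j}+\mathcal G$ with $\|m_1-m_0\|_{n\mu}<\lambda$.

Consider the test that chooses $m_1$ when $|\tilde\tau-\tau|>r/2$. If it errs under $m_j$, then $|\tilde\tau-\tau_j|>r/2$. Given the design, the Neyman–Pearson lemma shows that its two error probabilities sum to at least $2\Phi(-\|m_1-m_0\|_{\Lambda_n}/(2\sigma))$.

The function $y\mapsto\Phi(-\sqrt y/(2\sigma))$ is convex and decreasing, and $\mathrm E\|m_1-m_0\|_{\Lambda_n}^2<\lambda^2$. Jensen's inequality gives the result. $\square$

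**Proof of Corollary 1.** Let $|t-\tau|\ge h$. Apply Lemma 2 to the pair $(\theta_0,\theta)$, with $J=(\tau-h,\tau+h)$ and $\Lambda=n\mu$. It gives
$$
d_{1+\epsilon}(\theta,\theta_0;n\mu)\ge d_2(\theta,\theta_0;n\mu)\ge a\sqrt n\,\omega_h/4 .
$$
Now use Theorem 1(ii). $\square$

**Proof of Theorem 3.** Note that $\rho_1\le\rho_\gamma\le\rho_2$. In both parts, take $h_0$ so small that every window used below meets the requirements of Lemma 4. In (i) the windows must also have half-width at most $h_1$, and in (ii) they must lie in $J'$.

(i) Write $h_n=h_n(\lambda)$. The function $h\mapsto h^{2s}\min(\mu_+(h),\mu_-(h))$ is non-decreasing and tends to zero with $h$. So $h_n>0$, and Lemma 4(ii) with $h=h_n/2$ gives the lower bound.

For the upper bound, put $h=2h_nr^{-(4p+3)}$ and consider the intervals
$$
I_j^\pm=\{x:\ r^{j+1}h\le\pm(x-\tau)<r^jh\},\qquad j=0,2,\dots,4p+2 .
$$
There are $2p+2$ on each side, at mutual distance at least $r^{4p+1}(1-r)h$. By (2) and the definition of $h_n$,
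$$
\mu(I_j^\pm)\ge\tfrac12\mu_\pm(r^jh)\ge\tfrac12\mu_\pm(2h_n)\ge\frac{\lambda^2}{2nh^{2s}} .
$$
Lemma 4(i) applies, with $r^{4p+1}(1-r)\le1/2$ in place of $r$.

(ii) Let $I=(y,y+h)\subset J$ satisfy $nh^{2s}\mu(I)\le\lambda^2$. Lemma 4(ii) with $\tau=y$ gives $\rho_1(\lambda)\ge ch^\kappa$. The supremum over such $I$ gives the lower bound.

For the upper bound, put $\ell=2H_n(J',\lambda)>0$ and $h=(4p+4)\ell$. Every open interval $I\subset J'$ of length $\ell$ has $nh^{2s}\mu(I)>\lambda^2$. For $\tau\in J$, divide each side of $[\tau-h,\tau+h]$ into $4p+4$ open intervals of length $\ell$, and keep every second one. Lemma 4(i) applies with $r=1/(4p+4)$. $\square$

**Proof of Corollary 2.** With probability at least $1-Ce^{-c\lambda^2}$, Theorem 1(ii) gives $d_2(\hat\theta,\theta_0;n\mu)<\lambda$. The proof of Theorem 3 verified the hypothesis of Lemma 4(i) for a window whose half-width is a constant multiple of $h$. That lemma gives both bounds.

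For the last statement, choose $J$ and $J'$ around $\tau$ so that the density is at least $f_0>0$ on $J'$. Then $H_n(J',\lambda)\le(\lambda^2/(nf_0))^{1/(2s+1)}$. Put $s=\nu+1$, and let $n\to\infty$ and then $\lambda\to\infty$. $\square$

## References

BENGS, V. & HOLZMANN, H. (2019). Adaptive confidence sets for kink estimation. *Electron. J. Statist.* **13**, 1523–1579.

BIRGÉ, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

BRUNEL, V.-E. (2018). A change-point problem and inference for segment signals. arXiv:1809.01975.

CAI, T.T. & LOW, M.G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423–456.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

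CHENG, M.-Y. & RAIMONDO, M. (2008). Kernel methods for optimal change-points estimation in derivatives. *J. Comput. Graph. Statist.* **17**, 56–75.

COMPTON, S. & VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

DE BOOR, C. (2005). Divided differences. *Surv. Approx. Theory* **1**, 46–69.

DONOHO, D.L. & LIU, R.C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

GAÏFFAS, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.* **14**, 1–37.

GOLDENSHLUGER, A., JUDITSKY, A. & NEMIROVSKI, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645–1712.

GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. & ZEEVI, A. (2008a). Change-point estimation from indirect observations. 1. Minimax complexity. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 787–818.

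GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. & ZEEVI, A. (2008b). Change-point estimation from indirect observations. 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44**, 819–836.

GOLDENSHLUGER, A., TSYBAKOV, A. & ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34**, 350–372.

HUH, J. & PARK, B.U. (2004). Detection of a change point with local polynomial fits for the random design case. *Aust. N. Z. J. Stat.* **46**, 425–441.

JUDITSKY, A. & NEMIROVSKI, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* **9**, 423–453.

LOADER, C.R. (1996). Change point estimation using nonparametric regression. *Ann. Statist.* **24**, 1667–1678.

MÜLLER, H.G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20**, 737–761.

NEUMANN, M.H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24**, 503–521.

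VAN DER VAART, A.W. & WELLNER, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

WISHART, J. & KULIK, R. (2010). Kink estimation in stochastic regression with dependent errors and predictors. *Electron. J. Statist.* **4**, 875–913.
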